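\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hobs}{h^{\rm obs}}
\newcommand{\Pois}{\mathrm{Pois}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\begin{document}

\title{\LARGE Wolfowitz's minimum-distance estimator\\ in nonparametric Poisson mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
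\maketitle

\begin{abstract}
Minimum-distance estimators of a Poisson mixing distribution on $[0,\theta_*]$ are known to be nearly root-$n$ consistent under the Gaussian-smoothed optimal transport (GOT) distance when the criterion lies between the squared Hellinger distance and the chi-square divergence. This condition excludes the Kolmogorov distance, total variation, and least squares. We determine the worst-case GOT risk for a class of criteria containing all three. It is of exact order $n^{-1/2}$ if the smoothing variance exceeds $\theta_*$. Otherwise it is still $n^{-1/2+o(1)}$, but it carries a factor $\exp\{(c+o(1))\sqrt{\log n/\log\log n}\}$ that maximum likelihood avoids, and we find the constant $c$. In Hellinger distance, by contrast, the worst-case risk of these estimators is $n^{-1/4+o(1)}$.
\end{abstract}

\section{Introduction and main results}\label{sec:intro}

One of the oldest ways to estimate a mixing distribution is to bring the fitted distribution function as close as possible to the empirical one. The method goes back to \citet{Wolfowitz57} and was applied to mixtures by \citet{Deely68}. Its rates in finite mixtures are well understood \citep{Chen95,Heinrich18}. This paper studies it in the nonparametric Poisson mixture model.

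Let $X_1,\ldots,X_n$ be independent with probability mass function (PMF)
\begin{align}\label{eq:model}
h_Q(x)=\int_0^{\theta_*}\Pois(x;\theta)\dd Q(\theta),\qquad \Pois(x;\theta)=\frac{e^{-\theta}\theta^x}{x!},\qquad x=0,1,2,\ldots,
\end{align}
where $\theta_*>0$ is known and $Q$ is an arbitrary probability measure on $[0,\theta_*]$. For a fixed $\sigma>0$, the loss is the GOT distance \citep{Goldfeld20}
\[
W_1^\sigma(Q,Q')=W_1\big(Q*\mathcal N(0,\sigma^2),\,Q'*\mathcal N(0,\sigma^2)\big),
\]
where $W_1$ is the Wasserstein-1 distance.

For the nonparametric maximum likelihood estimator (NPMLE), \citet{Han23} bounded the worst-case risk by $n^{-1/10+o(1)}$, and \citet{Teh23} lowered this to $n^{-1/4+o(1)}$. \citet{Lim24} then obtained, up to powers of $\log n$, the bound
\begin{align}\label{eq:limhan}
n^{-1/2}\quad\text{if }\sigma^2\ge4\theta_*,\qquad\qquad n^{-1/2+8\log(4\theta_*/\sigma^2)/\log\log n}\quad\text{if }\sigma^2<4\theta_*.
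\end{align}
Their theorem covers every minimum-distance estimator whose criterion $d$ satisfies the condition
\begin{align}\label{eq:sandwich}
H^2(p,q)\lesssim d(p\Vert q)\lesssim\chi^2(p\Vert q)
\end{align}
of \citet{Jana25}, where $H$ is the Hellinger distance.

Although \citet{Lim24} name these estimators after Wolfowitz, condition \eqref{eq:sandwich} excludes the estimator
\[
\hat Q_{\rm K}\in\argmin_{G\in\cP([0,\theta_*])}\ \max_{x\ge0}\Big|\frac1n\#\{i:X_i\le x\}-\sum_{y\le x}h_G(y)\Big|
\]
based on the Kolmogorov distance. It also excludes least squares and total variation; \citet{Jana25} explicitly leave total variation and distances between distribution functions outside their theory. The best bound we know for such estimators comes from \citet[Theorem 1]{Teh23}. They show that Poisson mixtures at total variation distance $\epsilon$ correspond to Gaussian mixtures at distance at most $\epsilon^{1/2+o(1)}$, which leads to the rate $n^{-1/4+o(1)}$.

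Is a likelihood-type criterion needed for the root-$n$ rate, and what is lost without one? To state the answer, put
\begin{align}\label{eq:kn}
k_n=\min\big\{k\ge1:\ k!\,(16/\theta_*)^k\ge n\big\}=(1+o(1))\frac{\log n}{\log\log n}.
\end{align}

\begin{theorem}\label{thm:main}
In model \eqref{eq:model}, for every measurable choice of the minimizer $\hat Q_{\rm K}$,
\begin{align}\label{eq:main}
\sup_{Q\in\cP([0,\theta_*])}\E W_1^\sigma(Q,\hat Q_{\rm K})=
\begin{cases}
\Theta(n^{-1/2}),&\text{if }\sigma^2>\theta_*,\\[3pt]
n^{-1/2}\exp\big\{(1+o(1))\sqrt{\theta_*k_n}\big\},&\text{if }\sigma^2=\theta_*,\\[3pt]
n^{-1/2}(\theta_*/\sigma^2)^{k_n/2}\exp\big\{(\tfrac12+o(1))\sqrt{\theta_*k_n}\big\},&\text{if }\sigma^2<\theta_*.
\end{cases}
\end{align}
The estimator $\hat Q_{\rm K}$ is minimax rate optimal if and only if $\sigma^2>\theta_*$.
\end{theorem}

The risk is thus $n^{-1/2+o(1)}$ for every $\sigma$, and it is always smaller than the bound that \citet{Lim24} proved for the NPMLE. In the first regime there is no logarithmic factor. The threshold is $\theta_*$ rather than $4\theta_*$, a value that also appears in the upper bounds of \citet{Teh23}. In the other two regimes, the last factor in \eqref{eq:main} is caused by the criterion. It grows faster than any power of $\log n$, and the NPMLE does not incur it (Proposition \ref{prop:mle}).

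The proof of \eqref{eq:limhan} passes through the Hellinger error of the fitted PMF. That route is closed here, because the Hellinger risk of $\hat Q_{\rm K}$ is $n^{-1/4+o(1)}$ (Theorem \ref{thm:hellinger}). We instead read the empirical frequencies as a moment sequence and stop at the first order $J$ at which it leaves the moment cone or has almost no room left in it. The frequencies below $J$ can be fitted exactly. Hence the minimum distance is governed by the noise in the cells near $J$, which is far smaller than $n^{-1/2}$ when $J$ is large. The moments above $J$ are controlled by the lower ones, because the sequence is near the boundary of the cone. Together these facts bound the error whatever the value of $J$.

Several ingredients are borrowed. Fitting empirical moments by quadrature goes back to \citet{Tucker63}; see also \citet{Lindsay89}. Control of high moments by low ones near a finitely supported measure is central to \citet{Wu20}, from whom we also take the use of interpolation in Newton's form. Exact parametric rates are known for the NPMLE at finitely supported $Q$ \citep{Zhang26}, and for weighted least squares estimators of the PMF in $\ell_p$ norms \citep{Balabdaoui25}. Neither result gives the GOT rate uniformly in $Q$.

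Sections \ref{sec:models} and \ref{sec:theory} extend Theorem \ref{thm:main} to a class of criteria that includes total variation and least squares. The proofs are in Section \ref{sec:proofs}.

\paragraph{Notation.}
We write $\cP(A)$ for the probability measures on $A$ and $\delta_\theta$ for a point mass. Formula \eqref{eq:model} defines $h_G$ for every finite measure $G$. The Hellinger distance is normalized by $H^2(p,q)=\frac12\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. For a function of $\theta$, the norm $\|\cdot\|_\infty$ is taken over $[0,\theta_*]$.

\section{Models and methods}\label{sec:models}

We work in model \eqref{eq:model} throughout. Let $\hobs(x)=n^{-1}\#\{i:X_i=x\}$ be the empirical PMF. A criterion is a map $d$ that assigns a value $d(p\Vert q)\in[0,\infty]$ to each pair of PMFs on the nonnegative integers. It need not be symmetric, convex, or smooth.

A \emph{minimum-distance estimator} is any measurable $\hat Q_d\in\cP([0,\theta_*])$ such that
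\begin{align}\label{eq:mde}
d(\hobs\Vert h_{\hat Q_d})\le2\inf_{G\in\cP([0,\theta_*])}d(\hobs\Vert h_G).
\end{align}
This includes all exact minimizers. The factor $2$ could be replaced by any other constant.

Let $F_p$ and $\phi_p$ be the distribution function and the characteristic function of $p$. We have three families of criteria in mind, with $1\le t\le\infty$:
\begin{enumerate}
\item[(i)] the distances $\|p-q\|_{\ell_t}$, which include total variation and least squares;
\item[(ii)] the distances $\|F_p-F_q\|_{\ell_t}$, which include the Wasserstein-1, Cram\'er, and Kolmogorov distances;
\item[(iii)] the Gaussian-kernel maximum mean discrepancy $(\int|\phi_p(\lambda)-\phi_q(\lambda)|^2e^{-\lambda^2/2}\dd\lambda)^{1/2}$.
\end{enumerate}
Unlike the criteria in \eqref{eq:sandwich}, none of these weights a cell by the inverse of its probability.

\section{Theory}\label{sec:theory}

The following condition takes the place of \eqref{eq:sandwich}.

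\begin{assumption}\label{ass:d}
There are constants $\gamma\ge1$ and $s\ge0$ such that, for all PMFs $p$ and $q$,
\[
\gamma^{-1}\sup_{x\ge0}\,(x+1)^{-s}|p(x)-q(x)|\le d(p\Vert q)\le\gamma\sum_{x\ge0}(x+1)^s|p(x)-q(x)|.
\]
\end{assumption}

\begin{proposition}\label{prop:examples}
All criteria in {\rm(i)--(iii)} satisfy Assumption \ref{ass:d}.
\end{proposition}

The first theorem says that all such criteria have the risk \eqref{eq:main}, including the constants in the exponents.

\begin{theorem}\label{thm:general}
Under Assumption \ref{ass:d}, formula \eqref{eq:main} holds with $\hat Q_{\rm K}$ replaced by any $\hat Q_d$ satisfying \eqref{eq:mde}. The implied constants and the bounds on the $o(1)$ terms depend only on $(\theta_*,\sigma,\gamma,s)$.
\end{theorem}

We turn to the fitted PMF. \citet[Theorem 2]{Jana25} proved that the NPMLE $\hat Q_{\rm MLE}$ over $\cP([0,\theta_*])$ satisfies
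\begin{align}\label{eq:jpw}
\sup_{Q\in\cP([0,\theta_*])}\E H^2(h_Q,h_{\hat Q_{\rm MLE}})\le C(\theta_*)\frac{\log n}{n\log\log n},\qquad n\ge3,
\end{align}
and that the minimum Hellinger and minimum chi-square estimators do too. The next theorem shows that this fails by a power of $n$ for every criterion in our class.

\begin{theorem}\label{thm:hellinger}
Under Assumption \ref{ass:d}, every $\hat Q_d$ satisfying \eqref{eq:mde} has
\[
\sup_{Q\in\cP([0,\theta_*])}\E H(h_Q,h_{\hat Q_d})=n^{-1/4+o(1)},\qquad
\sup_{Q\in\cP([0,\theta_*])}\E H^2(h_Q,h_{\hat Q_d})=n^{-1/2+o(1)}.
\]
\end{theorem}

To see that $\hat Q_d$ is suboptimal under GOT when $\sigma^2\le\theta_*$, we need a benchmark sharper than \eqref{eq:limhan}. We have not tried to optimize its power of $k_n$.

\begin{proposition}\label{prop:mle}
If $\sigma^2\le\theta_*$, then for all large $n$,
\[
\sup_{Q\in\cP([0,\theta_*])}\E W_1^\sigma(Q,\hat Q_{\rm MLE})\le C(\theta_*,\sigma)\,n^{-1/2}(\theta_*/\sigma^2)^{k_n/2}\,k_n^{3/2}.
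\]
\end{proposition}

Theorem \ref{thm:main} follows from Theorem \ref{thm:general}, the two propositions, and the fact that no estimator has risk $o(n^{-1/2})$, recalled in Step 2 below.

\section{Proofs}\label{sec:proofs}

We write $a=\theta_*$ and $\hat Q=\hat Q_d$, and we take $n$ large. The positive constants $C,c$ may depend on $(a,\sigma,\gamma,s)$ and on parameters declared fixed, but not on $n$, $Q$, or the data.

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$ and put $\ell_\sigma=\ell*\varphi_\sigma$. By Kantorovich duality, $W_1^\sigma(G,Q)$ is the supremum of $\int\ell_\sigma\dd(G-Q)$ over $1$-Lipschitz functions $\ell$ with $\ell(0)=0$. Define
\[
\xi=\hobs-h_Q,\qquad r=h_{\hat Q}-\hobs,\qquad \epsilon_x=\sqrt{\frac{a^x}{x!}},\qquad
\zeta=n^{-1/2}+\sum_{x\ge0}\frac{|\xi(x)|}{(x+1)^2\epsilon_x}.
\]
Since $h_Q(x)\le\epsilon_x^2$, we have $\E|\xi(x)|\le n^{-1/2}\epsilon_x$, and so
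\begin{align}\label{eq:zeta}
\E\zeta\le3n^{-1/2}.
\end{align}

For a sequence $u$ and a polynomial $P$, let $\Lambda_u(P)=\sum_xP^{(x)}(0)u(x)$. Then $\Lambda_{h_G}(P)=\int Pe^{-\theta}\dd G$. Given nodes $t_1,\ldots,t_j\in[0,a]$, possibly repeated, put for $0\le i\le j$
\[
\omega_i(\theta)=\prod_{l=1}^i(\theta-t_l),\qquad \bar t_i=\frac1i\sum_{l=1}^it_l,\qquad
\beta_i=(i+1)^2\epsilon_i\exp\big(\bar t_i\sqrt{i/a}\big),
\]
with $\omega_0=1$ and $\bar t_0=0$. By Maclaurin's inequality, the coefficient of $\theta^{i-l}$ in $\omega_i$ has absolute value at most $\binom il\bar t_i^{\,l}$. Also $\epsilon_{i-l}\le\epsilon_i(i/a)^{l/2}$. Hence
\begin{align}\label{eq:noise}
\frac{|\Lambda_u(\omega_i)|}{i!}\le\sum_{l=0}^i\frac{\bar t_i^{\,l}}{l!}|u(i-l)|,
\qquad\qquad
\sum_{l=0}^i\frac{\bar t_i^{\,l}}{l!}|\xi(i-l)|\le\zeta\beta_i.
\end{align}
Square brackets denote divided differences. For a smooth $F\colon[0,a]\to\mathbb C$, the Hermite--Genocchi formula gives
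\begin{align}\label{eq:D}
D_i(F):=i!\max_{\theta\in[0,a]}\big|F[t_1,\ldots,t_i,\theta]\big|\le\|F^{(i)}\|_\infty.
\end{align}

\begin{definition}\label{def:cert}
Nodes $t_1,\ldots,t_j\in[0,a]$ form a \emph{certificate of order $j\ge0$} if there are a sign $\varsigma\in\{\pm1\}$ and a finite nonnegative measure $G^*$ carried by $\{t_1,\ldots,t_j\}$ such that
\[
\varsigma\omega_j\ge0\ \text{ on }[0,a],\qquad h_{G^*}(x)=\hobs(x)\ \text{ for }x<j,\qquad
\varsigma\Lambda_{\hobs}(\omega_j)\le n^{-1/2}j!\,\epsilon_j.
\]
\end{definition}

This property does not depend on how the nodes are ordered. Lemma \ref{lem:exist} shows that a certificate always exists, and Lemma \ref{lem:transfer} turns any certificate into a bound on $\hat Q-Q$.

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Step 1 proves the upper bounds, and Steps 2--6 prove the lower bounds.

\medskip\noindent\textbf{Step 1.}
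Take the certificate of Lemma \ref{lem:exist}, of order $J\le k_n+1$. List its nodes in increasing order, so that $\bar t_i\le\bar t_J$ for $i\le J$. Put
\[
\alpha_i=(i+1)^{2s+2}\epsilon_i\exp\big(\bar t_J\sqrt{i/a}\big).
\]
Since $\alpha_{i+1}/\alpha_i\le C(i+1)^{-1/2}$, we have $\beta_i+(J+1)^{2s}\beta_J\le\alpha_i+\alpha_J\le C\alpha_i$ for $i\le J$. Lemma \ref{lem:transfer} and \eqref{eq:D} therefore give, simultaneously for all smooth $F$,
\begin{align}\label{eq:master}
\Big|\int Fe^{-\theta}\dd(\hat Q-Q)\Big|\le C\zeta\sum_{i=0}^J\alpha_i\|F^{(i)}\|_\infty.
\end{align}
Taking $F=e^\theta\ell_\sigma$ and using Lemma \ref{lem:derivative}, we obtain
\begin{align}\label{eq:upper}
W_1^\sigma(Q,\hat Q)\le C\zeta\sum_{i=0}^J(i+1)^{2s+2}(a/\sigma^2)^{i/2}\exp\big(\bar t_J\sqrt{i/a}\big).
\end{align}

We bound the sum deterministically, using $\bar t_J\le a$. If $\sigma^2>a$, it is at most a convergent series. If $\sigma^2=a$, it is at most $k_n^Ce^{\sqrt{ak_n}}$. Now let $\sigma^2<a$. If $J<k_n-k_n^{2/3}$, the sum is at most
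\[
k_n^C(a/\sigma^2)^{k_n/2}\exp\big(\sqrt{ak_n}-ck_n^{2/3}\big)\le(a/\sigma^2)^{k_n/2}.
\]
Otherwise Lemma \ref{lem:exist} gives $\bar t_J\le a/2+o(1)$, and the sum is at most
\[
(a/\sigma^2)^{k_n/2}\exp\big\{(\tfrac12+o(1))\sqrt{ak_n}\big\}.
\]
The three upper bounds now follow from \eqref{eq:zeta}.

\medskip\noindent\textbf{Step 2.}
The choice $\ell(y)=\pm y$ shows that $W_1^\sigma$ dominates the difference of the means. Le Cam's two-point bound for $\delta_{a/2}$ and $\delta_{a/2+cn^{-1/2}}$ then shows that every estimator has worst-case risk at least $cn^{-1/2}$. This settles the case $\sigma^2>a$.

From now on $\sigma^2\le a$. Fix $\rho\in(0,a/2]$ and put $b=a-\rho$. Let $k=2m$ be the largest even integer with
\begin{align}\label{eq:k}
k!\,(4a/\rho^2)^k\,e^{4\sqrt{ak}}\le n.
\end{align}
We will construct $Q$ such that, with probability at least $1/2-o(1)$,
\begin{align}\label{eq:lower}
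W_1^\sigma(Q,\hat Q)\ge n^{-1/2}(a/\sigma^2)^{k/2}\exp\big(b\sqrt{k/a}-Ck^{1/3}\log k\big).
\end{align}
This suffices. For every fixed $\rho$ we have $k/k_n\to1$, so for $\sigma^2=a$ we may let $\rho\downarrow0$ after $n\to\infty$. For $\sigma^2<a$ we take $\rho=a/2$. Then $b=a/2$, and comparing \eqref{eq:k} with \eqref{eq:kn} gives $k=k_n-O(\sqrt{k_n}/\log k_n)$.

Define $Q$ by
\[
e^{-\theta}\dd Q=\frac{c_Q}m\sum_{l=1}^m\delta_{y_l},\qquad y_l=b+\rho\cos\frac{(2l-1)\pi}{k},
\]
where $c_Q\in[e^{-a},1]$ makes $Q$ a probability measure. The uniform law on the $y_l$ is the $m$-point Gauss quadrature of the arcsine law $\mu_0$ on $[b-\rho,a]$. The two therefore agree on polynomials of degree less than $k$. Since $y_1=a-O(k^{-2})$,
\begin{align}\label{eq:hlower}
h_Q(x)\ge c\,\epsilon_x^2/k,\qquad 0\le x\le k+1.
\end{align}
Finally, put
\[
R=\sqrt{k/a},\qquad S=\sqrt k/\sigma\ge R,\qquad M=n^{-1/2}\epsilon_ke^{bR}.
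\]

\medskip\noindent\textbf{Step 3.}
We specify the event on which \eqref{eq:lower} holds. Fix an integer $I>4s+10$ and let
\[
P_0(\theta)=\prod_{l=1}^m(\theta-y_l)^2,\qquad P_1(\theta)=\frac{(\theta-b)^{k-I}}{(k-I)!}.
\]
For $P\in\{P_0,P_1\}$, the variable $\Lambda_\xi(P)$ is the centered sample mean of $g(X_i)$, where $g(x)=P^{(x)}(0)$. Since $g$ vanishes for $x>k$,
\[
\sup_x|g(x)-\E g(X_1)|^2\le\frac{\Var g(X_1)}{\min_{x\le k+1}h_Q(x)}=o(n)\Var g(X_1).
\]
Here we used \eqref{eq:hlower} and the inequality $n\epsilon_k^2\ge16^k$, which follows from \eqref{eq:k}. By Lindeberg's theorem, each of $\Lambda_\xi(P_0)$ and $\Lambda_\xi(P_1)$ is asymptotically standard normal after division by its standard deviation.

For $P_1$ we have $g(k-I-l)=(-b)^l/l!$. These values alternate in sign, so $|g-\E g(X_1)|\ge|g|$ at the point $k-I-l$ for some $l\in\{\lfloor bR\rfloor,\lfloor bR\rfloor+1\}$. For this $l$, we have $\epsilon_{k-I-l}\ge c\,\epsilon_kR^{I+l}$ because $(I+l)^2=O(k)$. Stirling's formula gives $(bR)^l/l!\ge cR^{-1/2}e^{bR}$. Hence, by \eqref{eq:hlower},
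\[
\sqrt{\Var\Lambda_\xi(P_1)}\ge n^{-1/2}\sqrt{h_Q(k-I-l)}\,\frac{b^l}{l!}\ge c\,k^{I/2-3/4}M.
\]
Together with \eqref{eq:zeta}, this shows that the event
\[
\mathcal E=\big\{\zeta\le kn^{-1/2},\quad\Lambda_\xi(P_0)\le0,\quad|\Lambda_\xi(P_1)|\ge k^{2s+4}M\big\}
\]
has probability $1/2-o(1)$. We work on $\mathcal E$ for the rest of the proof.

\medskip\noindent\textbf{Step 4.}
We construct a certificate of order $k$. Let $\tilde T_i(\theta)=T_i((\theta-b)/\rho)$, where $T_i$ is the Chebyshev polynomial. Its roots lie in $[0,a]$ and its leading coefficient is at most $(2/\rho)^i$. For large $k$, the maximum of $(2/\rho)^i\sqrt{i!\,a^i}$ over $i\le k$ is attained at $i=k$. Thus \eqref{eq:noise} and \eqref{eq:k} give
\[
\sum_{i<k}|\Lambda_\xi(\tilde T_i)|\le k^4n^{-1/2}(2/\rho)^k\sqrt{k!\,a^k}\,e^{\sqrt{ak}}\le k^4e^{-\sqrt{ak}}=o(1/k).
\]
The measure
\[
\dd\mu=\Big(c_Q+\Lambda_\xi(1)+2\sum_{i=1}^{k-1}\Lambda_\xi(\tilde T_i)\tilde T_i\Big)\dd\mu_0
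\]
therefore has density $c_Q(1+o(1/k))$ with respect to $\mu_0$, uniformly on $[b-\rho,a]$. By orthogonality, $\int P\dd\mu=\Lambda_{\hobs}(P)$ whenever $\deg P<k$.

Let $e^{-\theta}\dd G^*$ be the $m$-point Gauss quadrature of $\mu$, with nodes $\tilde y_1>\cdots>\tilde y_m$. Then $h_{G^*}(x)=\hobs(x)$ for $x<k$. The nodes are the min--max values of the quotient $\int\theta P^2\dd\mu/\int P^2\dd\mu$ on polynomials of degree less than $m$. Replacing $\mu$ by $\mu_0$ changes this quotient by a factor $1+o(1/k)$, so $\tilde y_l=y_l+o(1/k)$ uniformly in $l$.

For $1\le l\le m$, set $t_{2l-1}=\tilde y_l$ and $t_{2l}=\tilde y_{m+1-l}$. Then $\omega_k=\prod_l(\theta-\tilde y_l)^2\ge0$. Since $\deg(\omega_k-P_0)<k$ and $\Lambda_{h_Q}(P_0)=0$,
\[
\Lambda_{\hobs}(\omega_k)=\Lambda_{\hobs}(P_0)+\int(\omega_k-P_0)e^{-\theta}\dd G^*=\Lambda_\xi(P_0)-\int P_0e^{-\theta}\dd G^*\le0.
\]
So $t_1,\ldots,t_k$ form a certificate. The symmetry $y_l+y_{m+1-l}=2b$ gives, for $i\le k$,
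\begin{align}\label{eq:balanced}
\Big|\sum_{l\le i}(t_l-b)\Big|\le C,\qquad\text{and hence}\qquad\beta_i\le Ck^2\epsilon_ie^{bR}.
\end{align}

\medskip\noindent\textbf{Step 5.}
For complex $z\ne0$, define
\[
\Psi(z)=\int e^{z(\theta-b)}e^{-\theta}\dd(\hat Q-Q)(\theta),\qquad U(z)=\frac{\Psi(z)}{Mz^k}.
\]
The function $\Psi$ extends to an entire function. We claim that
\begin{align}\label{eq:U}
\max_{S\le|z|\le3S}|U(z)|\le k^C,\qquad\max_{|z|=2S}|U(z)|\ge k^{-C}.
\end{align}

For the second inequality, Lemma \ref{lem:transfer} and \eqref{eq:balanced} give $\max_{x\le k}|r(x)|\le Ck^{2s+3}M$. Hence $|\Lambda_r(P_1)|\le Ck^{2s+3}M$. The Taylor coefficient of $\Psi$ of order $k-I$ is $\Lambda_\xi(P_1)+\Lambda_r(P_1)$, which on $\mathcal E$ has modulus at least $M$. Cauchy's estimate gives $\max_{|z|=2S}|U(z)|\ge(2S)^{-I}$.

For the first inequality, let $S\le|z|\le3S$ and $F(\theta)=e^{z(\theta-b)}$. Since $|z|\ge R$,
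\begin{align}\label{eq:ratio}
\epsilon_i|z|^i\le\epsilon_k|z|^k\prod_{l=i+1}^k\sqrt{l/k},\qquad i\le k.
\end{align}
If $i<k/2$, the product is at most $e^{-ck}$, while $D_i(F)\le|z|^ie^{a|z|}\le|z|^ie^{C\sqrt k}$ by \eqref{eq:D}.

Suppose $k/2\le i\le k$. Let $u_0=\theta-b$ and $u_l=t_l-b$ for $1\le l\le i$, and let $\eta_p$ be the complete homogeneous symmetric polynomial of degree $p$ in $u_0,\ldots,u_i$. Then
\[
F[t_1,\ldots,t_i,\theta]=\sum_{p\ge0}\frac{z^{i+p}}{(i+p)!}\,\eta_p,\qquad
\sum_{p\ge0}\eta_pv^p=\exp\Big(\sum_{q\ge1}\frac{v^q}q\sum_{l=0}^iu_l^q\Big).
\]
Take $v=|z|/(i+1)=O(k^{-1/2})$ and majorize the second series term by term. Using \eqref{eq:balanced} for $q=1$ and $|u_l|\le a$ for $q\ge2$, we get
\[
D_i(F)\le|z|^i\max_\theta\sum_{p\ge0}|\eta_p|v^p\le|z|^i\exp\big(Cv+(i+1)a^2v^2\big)\le C|z|^i.
\]

In both ranges of $i$, \eqref{eq:ratio} yields $\epsilon_iD_i(F)\le C\epsilon_k|z|^k$. Also $\epsilon_k\le\epsilon_i$ for all $i\le k$ when $k$ is large. Lemma \ref{lem:transfer} and \eqref{eq:balanced} now give $|\Psi(z)|\le k^CM|z|^k$, which proves \eqref{eq:U}.

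\medskip\noindent\textbf{Step 6.}
We transfer the lower bound in \eqref{eq:U} to the line $\operatorname{Re}z=1$, where $\Psi$ is a Fourier transform. Let $\delta=k^{-1/3}$ and
\[
\Gamma=\{1+\ii\lambda:(1+\delta)S\le\lambda\le(1+2\delta)S\},\qquad\Omega=\{S<|z|<3S\}\setminus\Gamma.
\]
Let $V$ be the harmonic measure of $\Gamma$ in $\Omega$, and let $z_1$ be the upper endpoint of $\Gamma$.

The open disc with center $z_1$ and radius $2\delta S$ contains $\Gamma$ and lies in the annulus. Up to similarity, this slit disc does not depend on $k$. The maximum principle therefore gives $V(z_1+\ii\delta S)\ge c$. The open disc with center $z_1+\ii S/2$ and radius $S/2$ lies in $\Omega$, so Harnack's inequality gives
\[
V(z_1+\ii S/2)\ge\delta\,V(z_1+\ii\delta S)\ge c\delta.
\]
Harnack's inequality in $\{5S/4<|z|<3S\}\subset\Omega$ then shows that $V\ge c\delta$ on the circle $|z|=2S$.

The two-constant theorem \citep[Section 4.3]{Ransford95} states that, for $z\in\Omega$,
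\[
\log|U(z)|\le V(z)\log\max_\Gamma|U|+(1-V(z))\log\sup_\Omega|U|.
\]
By \eqref{eq:U}, there is thus a point $1+\ii\lambda\in\Gamma$ at which $|U|\ge\exp(-Ck^{1/3}\log k)$. Testing against $\lambda^{-1}\cos(\lambda y+\psi)$ with a suitable phase $\psi$ gives
\[
W_1^\sigma(Q,\hat Q)\ge\frac{e^{-\sigma^2\lambda^2/2}}{\lambda}\Big|\int e^{\ii\lambda\theta}\dd(\hat Q-Q)\Big|
\ge M\lambda^ke^{-\sigma^2\lambda^2/2}\exp(-Ck^{1/3}\log k).
\]
On $\Gamma$ we have $\lambda^ke^{-\sigma^2\lambda^2/2}\ge S^ke^{-k/2}e^{-4k\delta^2}$. Stirling's formula gives $\epsilon_kS^ke^{-k/2}\ge ck^{-1/4}(a/\sigma^2)^{k/2}$. This proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hellinger}]
For the upper bounds, apply \eqref{eq:master} to $F(\theta)=\sum_x\pm\theta^x/x!$, with the signs of $h_{\hat Q}(x)-h_Q(x)$. Since $\|F^{(i)}\|_\infty\le e^a$ and $\sum_i\alpha_i\le C$,
\[
2H^2(h_Q,h_{\hat Q})\le\|h_{\hat Q}-h_Q\|_{\ell_1}\le C\zeta.
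\]
Now use \eqref{eq:zeta} and Jensen's inequality. For the lower bounds, we show that the noise can imitate a small atom at $a$.

\medskip\noindent\textbf{Step 1.}
Let $\tau>0$ be a small constant, chosen in Step 2 in terms of $(a,\gamma,s)$. Fix $K\ge1$ with $\sum_{x>K}(x+1)^s\Pois(x;a)\le\tau$, and fix an integer $N\ge2K$. Put
\[
b=n^{-1/N},\qquad w=n^{-1/2}b^{K/2},\qquad Q=\delta_b,\qquad Q'=(1-w)\delta_b+w\delta_a.
\]
The data are drawn from $h_Q$. Let $\mathcal E'$ be the event that
\[
\sum_{x>K}(x+1)^s|\xi(x)|\le\tau w,\qquad(x+1)^s|\xi(x)-w\,\Pois(x;a)|\le\frac{\tau w}K\quad(1\le x\le K).
\]
The first condition holds with probability tending to one, since its left side has mean $O(n^{-1/2}b^{(K+1)/2})=o(w)$.

Reveal the counts in the cells above $K$, and then those in cells $K,K-1,\ldots,1$. Suppose the counts above $x$ satisfy their conditions. Conditionally on them, $n\hobs(x)$ is binomial with $n\sum_{y\le x}\hobs(y)$ trials and success probability $h_Q(x)/\sum_{y\le x}h_Q(y)$. Its mean is
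\[
nh_Q(x)(1+O(w))=nh_Q(x)+o(nw),
\]
and its variance is of order $nb^x\ge(nw)^2$. The condition at $x$ asks it to lie in an interval of length at least $cnw$, within distance $Cnw$ of the mean. Since $nw\to\infty$, the Berry--Esseen theorem bounds the conditional probability below by
\[
\frac{cnw-C}{\sqrt{nb^x}}\ge c\,b^{K/2}.
\]
Hence $\mathbb P(\mathcal E')\ge c\,b^{K^2/2}$.

\medskip\noindent\textbf{Step 2.}
On $\mathcal E'$,
\[
\sum_{x\ge1}(x+1)^s|\hobs(x)-h_{Q'}(x)|\le3\tau w+O(bw)\le4\tau w.
\]
Both PMFs sum to one, so including $x=0$ at most doubles this sum. Assumption \ref{ass:d} and \eqref{eq:mde} then give $|h_{\hat Q}(x)-h_{Q'}(x)|\le C_0\tau w$ for $x\le3$, with $C_0=C_0(\gamma,s)$. For the cubic $P(\theta)=(\theta-a/2)(\theta-b)^2$, it follows that
\[
\int Pe^{-\theta}\dd\hat Q\ge wP(a)e^{-a}-C_1\tau w,\qquad C_1=C_1(a,\gamma,s).
\]
Choose $\tau$ with $C_1\tau\le a^3e^{-a}/4$. The right side is then at least $cw$. Since $P\le0$ on $[0,a/2]$, we get $\hat Q([a/2,a])\ge cw$.

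Thus $h_{\hat Q}(N)\ge cw$, whereas $h_Q(N)\le b^N=1/n=o(w)$. So $H^2(h_Q,h_{\hat Q})\ge cw$ on $\mathcal E'$. For $p\in\{1,2\}$ we conclude that
\[
\E H^p(h_Q,h_{\hat Q})\ge c\,b^{K^2/2}w^{p/2}\ge c\,n^{-p/4-K^2/N}.
\]
Since $K$ does not depend on $N$, and $N$ can be arbitrarily large, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mle}]
Let $k=k_n$, and let $t_1,\ldots,t_k$ be the Chebyshev nodes of $[0,a]$. List them in pairs symmetric about $a/2$, with the midpoint last if $k$ is odd. Interpolate $F=e^{\theta/2}\ell_\sigma$ at these nodes. By Lemma \ref{lem:derivative} and \eqref{eq:kn}, the error is at most
\[
2(a/4)^k\|F^{(k)}\|_\infty/k!\le Cn^{-1/2}(a/\sigma^2)^{k/2}.
\]
Up to this error, $\ell_\sigma$ equals $e^{-\theta}\sum_{i<k}F[t_1,\ldots,t_{i+1}]\,g_i$ on $[0,a]$, where $g_i=e^{\theta/2}\omega_i$. The $i$th coefficient is at most $C\sigma^{-i}/\sqrt{i!}$ in absolute value.

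For $G\in\cP([0,a])$, Taylor expansion and the Cauchy--Schwarz inequality give
\[
\Big|\int g_ie^{-\theta}\dd(G-Q)\Big|^2=\Big|\sum_xg_i^{(x)}(0)\,(h_G(x)-h_Q(x))\Big|^2\le8H^2(h_G,h_Q)\sum_x|g_i^{(x)}(0)|^2\epsilon_x^2.
\]
Let $A$ be area measure on $\mathbb C$. Orthogonality of monomials and the substitution $z=a/2+v$ show that the last sum equals
\[
\frac1{\pi a}\int_{\mathbb C}|g_i(z)|^2e^{-|z|^2/a}\dd A(z)=\frac{e^{a/4}}{\pi a}\int_{\mathbb C}|\omega_i(a/2+v)|^2e^{-|v|^2/a}\dd A(v).
\]
The pairing of the nodes gives $|\omega_i(a/2+v)|^2\le2(|v|^2+a^2/4)^i$. So the sum is at most $2e^{a/2}a^ii!$. Adding over $i<k$ and taking the supremum over $\ell$, we get
\[
W_1^\sigma(G,Q)\le C(a/\sigma^2)^{k/2}\big\{n^{-1/2}+kH(h_G,h_Q)\big\}.
\]
Take $G=\hat Q_{\rm MLE}$ and apply \eqref{eq:jpw}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
Put $u=p-q$. Case (i) follows from $\|u\|_{\ell_\infty}\le\|u\|_{\ell_t}\le\|u\|_{\ell_1}$. For (ii), note that $F_p(x)-F_q(x)=-\sum_{y>x}u(y)$, so
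\[
\tfrac12\|u\|_{\ell_\infty}\le\|F_p-F_q\|_{\ell_t}\le\sum_xx|u(x)|.
\]
For (iii), the upper bound follows from $|\phi_p-\phi_q|\le\|u\|_{\ell_1}$. The lower bound follows by restricting the integral to $[-\pi,\pi]$ and applying Parseval's identity.
\end{proof}

\subsection{Auxiliary lemmas}

We use two classical facts on the moment problem; see \citet[Chapters II and IV]{Karlin66} and \citet[Chapters 1 and 2]{Dette97}. Let $\cM_j$ be the cone of vectors $(\int\theta^x\dd\mu)_{0\le x\le j}$, where $\mu$ ranges over finite measures on $[0,a]$. Let $j\ge1$, and suppose $(c_0,\ldots,c_{j-1})$ is interior to $\cM_{j-1}$.
\begin{enumerate}
\item[(M1)] The $j$th moments of the measures with moments $c_0,\ldots,c_{j-1}$ fill an interval $[c_j^-,c_j^+]$. The vector $(c_0,\ldots,c_j)$ is interior to $\cM_j$ if and only if $c_j^-<c_j<c_j^+$. The endpoints are attained by the principal representations $\mu_j^\pm$, whose finite supports interlace. Let $\omega_j^\pm$ be the monic polynomial with a double root at each atom of $\mu_j^\pm$ in $(0,a)$ and a simple root at each atom in $\{0,a\}$. Both polynomials have degree $j$, and $\omega_j^+\le0\le\omega_j^-$ on $[0,a]$.
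\item[(M2)] Define the canonical moments $\pi_l=(c_l-c_l^-)/(c_l^+-c_l^-)$ for $1\le l<j$, and put $\pi_0=0$. Let $\Sigma_j^\pm$ be the sum of the roots of $\omega_j^\pm$, with multiplicity. Then
\[
c_j^+-c_j^-=c_0a^j\prod_{l=1}^{j-1}\pi_l(1-\pi_l),\qquad\Sigma_j^-=2a\sum_{l=1}^{j-1}(1-\pi_{l-1})\pi_l.
\]
\end{enumerate}
The last expression is twice the trace of the Jacobi matrix of order $\lfloor j/2\rfloor$ of a representing measure $\mu$ for even $j$, and of $\theta\dd\mu$ for odd $j$. Interlacing gives $|\Sigma_j^+-\Sigma_j^-|\le a$.

\begin{lemma}\label{lem:exist}
For all large $n$ and every sample, there is a certificate of some order $J\le k_n+1$ with the following property. If $J\ge k_n-k_n^{2/3}$, then $\bar t_J=a/2+o(1)$, uniformly over samples.
\end{lemma}

\begin{proof}
If $\hobs(0)=0$, take $J=0$, $\varsigma=1$, and $G^*=0$. Otherwise put $c_x=x!\,\hobs(x)$, so that $c_0\in(0,1]$ is interior to $\cM_0$. Examine $j=1,2,\ldots$ in turn, and stop at the first $j=J$ for which
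\[
c_j\notin(c_j^-,c_j^+)\qquad\text{or}\qquad c_j^+-c_j^-\le n^{-1/2}j!\,\epsilon_j.
\]
By (M1), these quantities are defined up to and including the stopping index.

Write $A_j=j!\,(16/a)^j$. Then $n^{-1/2}j!\,\epsilon_j=(a/4)^j\sqrt{A_j/n}$, while (M2) gives
\begin{align}\label{eq:width}
c_j^+-c_j^-\le4(a/4)^j\exp\Big\{-\sum_{l=1}^{j-1}(2\pi_l-1)^2\Big\}.
\end{align}
For large $n$ we have $A_{k_n+1}\ge16n$, and hence $J\le k_n+1$.

Since $\omega_J^\pm$ is monic and vanishes on the support of $\mu_J^\pm$, we have $\Lambda_{\hobs}(\omega_J^\pm)=c_J-c_J^\pm$. If $c_J\ge c_J^+$, take the roots of $\omega_J^+$ as nodes, with $\varsigma=-1$ and $\dd G^*=e^\theta\dd\mu_J^+$. Otherwise take the roots of $\omega_J^-$, with $\varsigma=1$ and $\dd G^*=e^\theta\dd\mu_J^-$. In both cases the stopping rule shows that Definition \ref{def:cert} is satisfied.

Suppose finally that $J\ge k_n-k_n^{2/3}$. The procedure did not stop at $J-1$, and $n\le A_{k_n}$. So \eqref{eq:width} gives
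\[
\sum_{l=1}^{J-2}(2\pi_l-1)^2\le\log4+\frac12\log\frac{A_{k_n}}{A_{J-1}}\le Ck_n^{2/3}\log k_n=o(J).
\]
By the Cauchy--Schwarz inequality, $\sum_{l<J}|\pi_l-1/2|=o(J)$. Fact (M2) and interlacing then give $\Sigma_J^\pm=aJ/2+o(J)$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let Assumption \ref{ass:d} and \eqref{eq:mde} hold, and let $t_1,\ldots,t_j$ be a certificate, listed in any order. Then
\begin{align}\label{eq:residual}
\max_{x\le j}|r(x)|\le C\zeta(j+1)^{2s}\beta_j,
\end{align}
and, for every smooth $F\colon[0,a]\to\mathbb C$,
\begin{align}\label{eq:transfer}
\Big|\int Fe^{-\theta}\dd(\hat Q-Q)\Big|\le C\zeta\sum_{i=0}^j\big\{\beta_i+(j+1)^{2s}\beta_j\big\}D_i(F).
\end{align}
The constant depends only on $(a,\gamma,s)$.
\end{lemma}

\begin{proof}
By Definition \ref{def:cert} and \eqref{eq:noise},
\begin{align}\label{eq:near}
\frac1{j!}\int|\omega_j|e^{-\theta}\dd Q=\frac{\varsigma\Lambda_{\hobs}(\omega_j)-\varsigma\Lambda_\xi(\omega_j)}{j!}\le n^{-1/2}\epsilon_j+\zeta\beta_j\le2\zeta\beta_j.
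\end{align}

\medskip\noindent\textbf{Step 1.}
We show that $G^*$ also fits the cells $x\ge j$ well. Let $x=j+p$ with $p\ge0$, and divide $\theta^x=P_x\omega_j+R_x$ with $\deg R_x<j$. Let $\mathsf e_l$ and $\eta_l$ be the elementary and the complete homogeneous symmetric polynomials of degree $l$ in $t_1,\ldots,t_j$. Then
\[
P_x(\theta)=\sum_{v=0}^p\eta_{p-v}\theta^v,\qquad0\le\eta_p\le P_x(\theta)\le\binom xja^p\quad\text{on }[0,a].
\]
For $1\le l\le j$, the coefficient of $\theta^{j-l}$ in $R_x$ equals $\sum_{v=0}^p(-1)^v\eta_{p-v}\mathsf e_{l+v}$ up to sign.

Consider a monomial of degree $p+l$ in $t_1,\ldots,t_j$ that involves exactly $q$ of the variables. Its coefficient in $\eta_{p-v}\mathsf e_{l+v}$ is $\binom q{l+v}$. Its coefficient in the alternating sum is therefore
\[
\sum_{v\ge0}(-1)^v\binom q{l+v}=\binom{q-1}{l-1}\in\Big[0,\binom ql\Big].
\]
Since the nodes are nonnegative, the alternating sum lies between $0$ and $\eta_p\mathsf e_l\le\binom xja^p\binom jl\bar t_j^{\,l}$. The second inequality in \eqref{eq:noise} now gives $|\Lambda_\xi(R_x)|\le\binom xja^pj!\,\zeta\beta_j$.

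The measure $G^*$ is carried by the roots of $\omega_j$ and fits the cells below $j$. Hence
\[
x!\,\{h_{G^*}(x)-h_Q(x)\}=\Lambda_\xi(R_x)-\int P_x\omega_je^{-\theta}\dd Q.
\]
With \eqref{eq:near}, this yields $|h_{G^*}(j+p)-h_Q(j+p)|\le3\zeta\beta_ja^p/p!$. Moreover,
\[
\sum_{x\ge j}(x+1)^s|\xi(x)|\le\zeta\sup_{x\ge j}\,(x+1)^{s+2}\epsilon_x\le C\zeta(j+1)^s\beta_j.
\]
Combining the two bounds gives
\begin{align}\label{eq:fit}
\sum_{x\ge0}(x+1)^s|h_{G^*}(x)-\hobs(x)|\le C\zeta(j+1)^s\beta_j.
\end{align}

\medskip\noindent\textbf{Step 2.}
Write $G^*=\kappa G$ with $\kappa\ge0$ and $G\in\cP([0,a])$. Since $\kappa-1=\sum_x\{h_{G^*}(x)-\hobs(x)\}$ and $\sum_x(x+1)^sh_G(x)\le C$, the bound \eqref{eq:fit} also holds for $G$, with a larger constant. By \eqref{eq:mde} and the upper bound in Assumption \ref{ass:d},
\[
d(\hobs\Vert h_{\hat Q})\le2d(\hobs\Vert h_G)\le C\zeta(j+1)^s\beta_j.
\]
The lower bound in Assumption \ref{ass:d} gives \eqref{eq:residual}.

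\medskip\noindent\textbf{Step 3.}
Let $\dd\nu=e^{-\theta}\dd(\hat Q-Q)$. For $i\le j$, \eqref{eq:noise} and \eqref{eq:residual} give
\[
\frac1{i!}\Big|\int\omega_i\dd\nu\Big|=\frac{|\Lambda_{\xi+r}(\omega_i)|}{i!}\le\zeta\beta_i+C\zeta(j+1)^{2s}\beta_j.
\]
Since $\omega_j$ has constant sign, this bound and \eqref{eq:near} imply
\[
\frac1{j!}\int|\omega_j|\dd|\nu|\le\frac{\varsigma}{j!}\int\omega_j\dd\nu+\frac2{j!}\int|\omega_j|e^{-\theta}\dd Q\le C\zeta(j+1)^{2s}\beta_j.
\]
Integrating Newton's formula
\[
F(\theta)=\sum_{i<j}F[t_1,\ldots,t_{i+1}]\,\omega_i(\theta)+F[t_1,\ldots,t_j,\theta]\,\omega_j(\theta)
\]
against $\nu$ proves \eqref{eq:transfer}.
\end{proof}

The last lemma refines the Hermite polynomial estimate of \citet{Han23} and \citet{Lim24}. We absorb the exponential factor into the Gaussian kernel, which avoids the loss caused by Leibniz's rule.

\begin{lemma}\label{lem:derivative}
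Let $\ell$ be $1$-Lipschitz with $\ell(0)=0$, let $\tau\in[0,1]$, and put $F(\theta)=e^{\tau\theta}\ell_\sigma(\theta)$. Then $\|F^{(i)}\|_\infty\le C(a,\sigma)\,\sigma^{-i}\sqrt{i!}$ for all $i\ge0$.
\end{lemma}

\begin{proof}
Completing the square gives
\[
F(\theta)=\int\ell(y)e^{\tau y+\tau^2\sigma^2/2}\varphi_\sigma(\theta-\tau\sigma^2-y)\dd y.
\]
The function $\varphi_\sigma^{(i)}/\varphi_\sigma$ is a rescaled Hermite polynomial with squared norm $\sigma^{-2i}i!$ in $L^2(\varphi_\sigma)$. Differentiating under the integral and applying the Cauchy--Schwarz inequality, we obtain
\[
|F^{(i)}(\theta)|^2\le\sigma^{-2i}\,i!\int y^2e^{2\tau y+\tau^2\sigma^2}\varphi_\sigma(\theta-\tau\sigma^2-y)\dd y.
\]
The integral is bounded uniformly over $\theta\in[0,a]$ and $\tau\in[0,1]$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Balabdaoui et~al.(2025)]{Balabdaoui25}
Balabdaoui, F., Besdziek, H., and Wang, Y. (2025). Parametric convergence rate of some nonparametric estimators in mixtures of power series distributions. \emph{Electronic Journal of Statistics}, 19:3686--3722.

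\bibitem[Chen(1995)]{Chen95}
Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{The Annals of Statistics}, 23:221--233.

\bibitem[Deely and Kruse(1968)]{Deely68}
Deely, J.~J. and Kruse, R.~L. (1968). Construction of sequences estimating the mixing distribution. \emph{The Annals of Mathematical Statistics}, 39:286--288.

\bibitem[Dette and Studden(1997)]{Dette97}
Dette, H. and Studden, W.~J. (1997). \emph{The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis}. Wiley.

\bibitem[Goldfeld and Greenewald(2020)]{Goldfeld20}
Goldfeld, Z. and Greenewald, K. (2020). Gaussian-smoothed optimal transport: Metric structure and statistical efficiency. In \emph{International Conference on Artificial Intelligence and Statistics}.

\bibitem[Han et~al.(2023)]{Han23}
Han, F., Miao, Z., and Shen, Y. (2023). Nonparametric mixture MLEs under Gaussian-smoothed optimal transport distance. \emph{IEEE Transactions on Information Theory}, 69. arXiv:2112.02421.

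\bibitem[Heinrich and Kahn(2018)]{Heinrich18}
Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{The Annals of Statistics}, 46:2844--2870.

\bibitem[Jana et~al.(2025)]{Jana25}
Jana, S., Polyanskiy, Y., and Wu, Y. (2025). Optimal empirical Bayes estimation for the Poisson model via minimum-distance methods. \emph{Information and Inference}, 14:iaaf027. Theorem numbers refer to arXiv:2209.01328.

\bibitem[Karlin and Studden(1966)]{Karlin66}
Karlin, S. and Studden, W.~J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.

\bibitem[Lim and Han(2024)]{Lim24}
Lim, K. and Han, F. (2024). Smoothed NPMLEs in nonparametric Poisson mixtures and beyond. arXiv:2406.08808.

\bibitem[Lindsay(1989)]{Lindsay89}
Lindsay, B.~G. (1989). Moment matrices: Applications in mixtures. \emph{The Annals of Statistics}, 17:722--740.

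\bibitem[Ransford(1995)]{Ransford95}
Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

\bibitem[Teh and Polyanskiy(2023)]{Teh23}
Teh, A. and Polyanskiy, Y. (2023). Comparing Poisson and Gaussian channels (extended). arXiv:2306.16735.

\bibitem[Tucker(1963)]{Tucker63}
Tucker, H.~G. (1963). An estimate of the compounding distribution of a compound Poisson distribution. \emph{Theory of Probability and Its Applications}, 8:195--200.

\bibitem[Wolfowitz(1957)]{Wolfowitz57}
Wolfowitz, J. (1957). The minimum distance method. \emph{The Annals of Mathematical Statistics}, 28:75--88.

\bibitem[Wu and Yang(2020)]{Wu20}
Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{The Annals of Statistics}, 48:1981--2007.

\bibitem[Zhang and Volgushev(2026)]{Zhang26}
Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.

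\end{thebibliography}

\end{document}
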